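\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\FF}{\mathfrak F}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\EP}{\mathcal P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[On the mean-square price of a finite alphabet]{On the mean-square price of a finite alphabet for orthogonal linear systems with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear system in $\R^d$ with orthogonal system matrix and standard Gaussian noise is driven by inputs of norm at most $U$, selected at each step from $N$ values specified in advance. We prove that its long-run mean square is at least $M/(1-N^{-2/d})$, where $M$ is, up to a factor $1+O(1/d)$, the optimal cost under full actuation without quantization. For the fully actuated integrator with a fixed alphabet, the optimal cost is asymptotic to $M/(1-(d/N)^{2/d})$ as $d$ and $N/d$ tend to infinity, uniformly in $U$, and we determine it up to absolute constants for every $N>d$.
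\end{abstract}

\maketitle

\section{Introduction and Results}

This note concerns the system
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0\text{ given},\qquad t=0,1,\ldots,\tag{$\ast$}
\end{equation}
with $x_t\in\R^d$ and $u_t\in\R^m$. Chatterjee, Hokayem, Ramponi and Lygeros \cite{CHRL} showed that if $A$ is Lyapunov stable, $(A,B)$ is reachable, and the noise is independent and centered with bounded fourth moments, then a finite quantizer and bounded controls can keep \eqref{e:sys} mean-square bounded. They aim at ``maximally coarse'' quantization. Their quantizer resolves directions to within an angle less than $\pi/4$, which takes at least $2^{d/2}$ bins, and they do not estimate the resulting mean square.

We ask how far the number of bins can be reduced, and at what cost. In high dimensions the answer is an explicit formula, in which the penalties for bounding the input and for quantizing it \emph{multiply}.

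The two restrictions have been studied separately. With perfect measurements, any positive control bound suffices for mean-square boundedness \cite{CRHL}. With zooming quantizers and unbounded controls, the least number of bins is found in \cite{KPRS}. The closest lower bounds on the cost that we know are the data-rate and rate-cost bounds \cite{NE,TSM,KH}. They apply to a wider class of controllers than ours, but take no account of a bound on the input. Memoryless policies under a mutual information constraint are studied in \cite{SRM}. Theorem \ref{t:lower} below improves the data-rate bound by an unbounded factor when the input bound is small, and Theorem \ref{t:sharp} improves it even when there is no input bound.

\begin{assumption}\label{a:basic}\mbox{}
\begin{itemize}[label=$\circ$,leftmargin=*]
\item The matrix $A$ is orthogonal.
\item The states and controls are adapted to a filtration $(\FF_t)$, and $w_t\sim\mathcal N(0,I)$ is independent of $\FF_t$.\hfill$\diamondsuit$
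\end{itemize}
\end{assumption}

The proof in \cite{CHRL} reduces to orthogonal $A$, and this noise is admissible there. For $N\ge2$ and $0<U\le\infty$, an \emph{$(N,U)$-policy} is one for which $Bu_t$ lies in a deterministic set $\ZZ_t$ of at most $N$ vectors, each of norm at most $U$. It has a \emph{fixed alphabet} if $\ZZ_t$ does not depend on $t$. The choice within $\ZZ_t$ may use the entire exact history of the state. The policy of \cite{CHRL} with $N$ bins is an $(N,\norm{B}U_{\max})$-policy, and its one-step version for $A=B=I$ has a fixed alphabet. Put
\begin{gather*}
J:=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\EE\norm{x_t}^2\ \le\ \sup_t\EE\norm{x_t}^2,\\
a:=\min\{U,\sqrt d\},\qquad M:=\frac{(d+a^2)^2}{4a^2},\qquad \Phi(\ell):=\frac1{1-e^{-2\ell/d}}\quad(\ell>0).
\end{gather*}
Logarithms are natural, $h$ denotes differential entropy, and $C$ denotes a positive absolute constant that may change from line to line.

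\begin{theorem}\label{t:lower}
Under Assumption \ref{a:basic}, every $(N,U)$-policy satisfies
\[
J\ \ge\ M\,\Phi(\log N)=\frac{(d+a^2)^2}{4a^2\,(1-N^{-2/d})}.
\]
\end{theorem}

\begin{theorem}\label{t:sharp}
Let Assumption \ref{a:basic} hold, let $B=I$, and let $J^*$ be the infimum of $J$ over $(N,U)$-policies with a fixed alphabet.
\begin{enumerate}[label={\rm\alph*)},leftmargin=2em]
\item If $A=I$, $N>d$ and $L:=\log(1+N/d)$, then
\[
\frac1C\le\frac{J^*}{M\Phi(L)}\le C
\qquad\text{and}\qquad
\Bigl|\frac{J^*}{M\Phi(L)}-1\Bigr|\le C\Bigl(\frac1d+\frac{\log(2+L)}{L}\Bigr).
\]
\item If $N\ge C$, the integer $k:=\lceil(\log N)^2\rceil$ divides $d$, and $A$ shifts the coordinates cyclically by $k$ places, then
\[
1\le\frac{J^*}{M\Phi(\log N)}\le1+C\,\frac{\log\log N}{\log N}.
\]
\end{enumerate}
The upper bounds are achieved by static quantizers with at most $N$ bins and memoryless policies for which $\sup_t\EE\norm{x_t}^2<\infty$.
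\end{theorem}

In a fixed dimension the same method gives an exact answer for small inputs, provided that the spread of the state is measured by entropy. Given a nonempty finite set $\ZZ$ in the range of $B$, let
\[
p(y):=\max_{z\in\ZZ}\ip{-z}{y},\qquad \psi(y):=\lim_{n\to\infty}\frac1n\sum_{j=1}^np(A^jy).
\]
The limit is a Haar average over the compact group generated by $A$. It is uniform on the unit sphere because $p$ is Lipschitz.

\begin{theorem}\label{t:entropy}
Let Assumption \ref{a:basic} hold, let $\varepsilon>0$, and consider policies with the fixed alphabet $\varepsilon\ZZ$. One of them has $J<\infty$ if and only if $\psi(y)>0$ for all $y\ne0$. In that case every such policy with $J<\infty$ satisfies
\begin{equation}\label{e:entropy}
\liminf_{n\to\infty}\frac1n\sum_{t=1}^nh(x_t)\ \ge\ d+\log\int_{\R^d}e^{-2\varepsilon\psi(y)}\,dy .
\end{equation}
The greedy policy, which minimizes $\ip{Bu_t}{Ax_t}$, is then mean-square bounded. Its average entropy has an upper limit that exceeds the right-hand side of \eqref{e:entropy} by $o(1)$ as $\varepsilon\searrow0$.
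\end{theorem}

To interpret $M$, note that the input bound alone gives $\EE\norm{x_{t+1}}^2\ge\bigl((\EE\norm{x_t}^2)^{1/2}-U\bigr)_+^2+d$. This monotone recursion converges to $M$, so $J\ge M$. For $B=I$, Lemma \ref{l:cover} achieves $(1+2/d)^2M$ in the limit of fine quantization. Thus $\Phi$ is the price of the alphabet. The data-rate bound \cite[(15)]{KH} reads $J\ge d\,\Phi(\log N)$, and Theorem \ref{t:lower} multiplies it by $M/d\ge\max\{1,d/(4U^2)\}$. By Theorem \ref{t:sharp}\,b) its constant cannot be increased.

For the integrator $A=B=I$ with a fixed alphabet, the price is infinite if $N\le d$, by Theorem \ref{t:entropy}, since $d$ points lie in a closed half-space whose boundary contains the origin. It is of order $d$ at $N=d+1$, where the data-rate bound gives only $d/\log d$. As $d\to\infty$ it is asymptotic to $d/(2\log d)$ at $N=d^2$, and it tends to $2$ at $N=\lceil2^{d/2}\rceil$. So exponentially many bins are unnecessary for boundedness, but necessary for a cost within a constant factor of the unquantized one. We do not determine the exact mean-square constant when $N/d$ stays bounded. We also stress that $N$ counts input values: a controller that combines many readings of an $N$-bin quantizer need not be an $(N,U)$-policy.

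The lower bounds come from tracking an entropic transport cost between the state and a reference law. Noise raises this quantity, and a finite alphabet can lower it only by a limited amount. Lemma \ref{l:noise} is a relative of the evolution variational inequalities for the heat flow \cite{BGG,Rip}, and transport costs serve as telescoping potentials in the analysis of Langevin algorithms \cite{DMM}. The quantity $\log(N/d)$ is familiar from volume bounds for polytopes with few vertices \cite{BF,Glu}; our use of \v Sid\'ak's inequality follows \cite{Glu}.

\section{Proof of Theorem \ref{t:lower}}

Write $\EP(X):=e^{2h(X)/d}/(2\pi e)$ for the entropy power, $\mathcal I(X)$ for the Fisher information, and $I(X;Y)$ for the mutual information. For a square integrable $X$, an independent $\zeta\sim\mathcal N(0,I)$, and $s>0$, we use the standard facts \cite{DCT}
\begin{gather*}
\EP(X)\le\tfrac1d\EE\norm X^2,\qquad \EP(X+\sqrt s\zeta)\ge\EP(X)+s,\\
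\mathcal I(X)\ge d/\EP(X),\qquad \tfrac{\partial}{\partial s}h(X+\sqrt s\zeta)=\tfrac12\mathcal I(X+\sqrt s\zeta).
\end{gather*}
These are the maximum entropy bound, the entropy power inequality, Stam's inequality, and de Bruijn's identity.

Fix a law $\nu$ on $\R^d$ with bounded support and entropy power $\sigma^2>0$. For a square integrable $X$ define
\[
T(X):=\sup\bigl\{\EE\ip XY-I(X;Y)\bigr\},\qquad \Psi(X):=h(X)+T(X),
\]
the supremum being over all couplings of $X$ with $Y\sim\nu$. If $h(X)$ is finite, then $\Psi(X)=\sup\{\EE\ip XY+h(X\mid Y)\}$. We rely on the structure theorem for entropic optimal transport \cite[Theorem 4.2]{Nutz}, specialized to the quadratic cost.

\begin{proposition}\label{p:eot}
The supremum defining $T(X)$ is attained by a coupling that has density $e^{\ip xy-f(x)-g(y)}$ with respect to the product of its marginals, where $f(X)$ and $g(Y)$ are integrable.
\end{proposition}

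For $v>0$ let $b(v)$ be the positive solution of $b+\sigma^2b^2=v$. Given $\tau>0$, define $G$ by the second of the formulas
\begin{equation}\label{e:G}
\frac1{b(v)}=\frac1{2v}+\sqrt{\frac1{4v^2}+\frac{\sigma^2}v},\qquad
G(v):=\frac d2\int_0^\tau\frac{ds}{b(v-s)}\quad(v\ge\tau).
\end{equation}
Since $b$ is concave and increasing, $G$ is convex and strictly decreasing. It is continuous with values in $(0,\infty]$.

\begin{lemma}\label{l:noise}
Let $Z$ be square integrable with finite entropy, and let $X_s:=Z+\sqrt s\zeta$, with $\zeta\sim\mathcal N(0,I)$ independent of $Z$. Then $\Psi(X_\tau)-\Psi(Z)\ge G(\EP(X_\tau))$.
\end{lemma}

\begin{proof}
Given jointly distributed $X,X'$ and a coupling of $X$ with $Y$, make $X'$ and $Y$ conditionally independent given $X$. Then $I(X';Y)\le I(X;Y)$. Hence $|T(X)-T(X')|\le r\,\EE\norm{X-X'}$ if $\nu$ is supported in the ball of radius $r$. In particular, $T(X_s)$ is Lipschitz in $\sqrt s$, and so absolutely continuous on $[0,\tau]$.

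Fix $s>0$ and apply Proposition \ref{p:eot} to $X=X_s$. By the marginal constraint we may take
\[
f(x)=\log\int e^{\ip xy-g(y)}\,\nu(dy)\qquad\text{for all }x.
\]
As $\nu$ has bounded support, $f$ is smooth with bounded derivatives of every positive order. Moreover $\nabla f(X)=\EE[Y\mid X]$ and $\EE\Delta f(X)=\EE\norm{Y-\nabla f(X)}^2$. For every square integrable $X'$, nonnegativity of relative entropy gives $T(X')\le\EE f(X')+\EE g(Y)$, with equality for $X'=X$. Thus
\[
T(X_s)-T(X_{s-\delta})\ge\EE f(X_s)-\EE f(X_{s-\delta})=\tfrac\delta2\,\EE\Delta f(X_s)+o(\delta).
\]
Together with de Bruijn's identity this shows that, for almost every $s$,
\[
2\,\tfrac{\partial}{\partial s}\Psi(X_s)\ \ge\ D:=\mathcal I(X)+\EE\norm{Y-\nabla f(X)}^2.
\]

We bound $D$ in two ways. Put $v:=\EP(X)$ and $\eta:=e^{-2I(X;Y)/d}$. Stam's inequality and the maximum entropy bound for $Y$ given $X$ yield
\[
D\ge d/v+d\sigma^2\eta.
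\]
Next, if $q$ is the density of $X$, the conditional density of $X$ given $Y=y$ has score $\nabla\log q(x)+(y-\nabla f(x))$. The two summands are orthogonal in $L^2$ of the coupling, so $D$ is the average Fisher information of these conditional densities. The inequalities of Stam and Jensen, with $h(X\mid Y)=h(X)-I(X;Y)$, give
\[
D\ge d/(\eta v).
\]
If $\eta\le b(v)/v$, the second bound gives $D\ge d/b(v)$. Otherwise the first gives $D\ge d(1+\sigma^2b(v))/v=d/b(v)$.

Finally, $\EP(X_s)\le\EP(X_\tau)-(\tau-s)$. Integrate over $[\delta,\tau]$ and let $\delta\searrow0$, using $h(X_\delta)\ge h(Z)$ and $T(X_\delta)\to T(Z)$.
\end{proof}

The next statement underlies all three theorems.

\begin{proposition}\label{p:balance}
Let $A$ be orthogonal and $X_{k+1}=AX_k+z_k+W_k$, where $X_0$ is square integrable and $W_k\sim\mathcal N(0,\tau I)$ is independent of $(X_k,z_k)$. Let $z_k$ lie in a deterministic set $\ZZ_k$, where the cardinalities of these sets and the norms of their elements are uniformly bounded. Suppose that the averages $\frac1{nd}\sum_{k=1}^n\EE\norm{X_k}^2$ are bounded, with lower limit $v_*$. Let $Y$ be square integrable, with an $A$-invariant law and $\EP(Y)=\sigma^2>0$, and let $F>0$ satisfy
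\begin{equation}\label{e:F}
\EE\log\sum_{z\in\ZZ_k}e^{-\ip zY}\le F\qquad\text{for all }k.
\end{equation}
Then $G(v_*)\le F$. If $\tau=1$, then also
\begin{equation}\label{e:h}
\liminf_{n\to\infty}\frac1n\sum_{k=1}^nh(X_k)\ge h(Y)+d\log\frac d{2F}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $Y$ is bounded, and let $\nu$ be its law. For $k\ge1$ the vector $X:=AX_k$ has finite entropy, and $\Psi(X)=\Psi(X_k)$ by invariance. Couple $Y$ optimally with $X$, conditionally independently of $z_k$ given $X$. With $H$ the discrete entropy,
\[
h(X+z_k\mid Y)\ge h(X\mid Y,z_k)\ge h(X\mid Y)-H(z_k\mid Y).
\]
The Gibbs inequality, applied conditionally on $Y$, gives $H(z_k\mid Y)-\EE\ip{z_k}Y\le F$. Hence $\Psi(X+z_k)\ge\Psi(X_k)-F$, and by Lemma \ref{l:noise},
\[
\Psi(X_{k+1})-\Psi(X_k)\ge G(\EP(X_{k+1}))-F.
\]
Since $\EE\norm{X_n}^2=O(n)$, we have $\Psi(X_n)\le O(\sqrt n)$. Summation gives
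\begin{equation}\label{e:avg}
\limsup_{n\to\infty}\frac1{n-1}\sum_{k=2}^nG(\EP(X_k))\le F.
\end{equation}

For an unbounded $Y$, condition on $\norm Y\le r$ and let $r\to\infty$. Invariance is preserved and the entropy converges, so by \eqref{e:G} the function $G$ changes by a factor tending uniformly to $1$. The left side of \eqref{e:F} converges uniformly in $k$, its integrand being $O(1+\norm Y)$ uniformly in $k$. So \eqref{e:avg} persists.

Jensen's inequality and $\EP(X_k)\le\EE\norm{X_k}^2/d$ now give $G(v_*)\le F$. For $\tau=1$, \eqref{e:G} gives $G(\EP(X_k))\ge\frac d2e^{(h(Y)-h(X_k))/d}$, and Jensen's inequality yields \eqref{e:h}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We may assume $J<\infty$. If $U\ge\sqrt d$, then $M=d$ and the argument of \cite{NE} applies. Indeed, $h(Ax_t+Bu_t)\ge h(x_t)-\log N$, so $\EP(x_{t+1})\ge N^{-2/d}\EP(x_t)+1$ and $\liminf_t\EP(x_t)\ge\Phi(\log N)$.

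Let now $\beta:=U^2/d<1$. By continuity there is $c\in(0,\beta)$ with
\[
\frac{c(1-\beta)}{\beta(1+\beta-2c)}=N^{-2/d},\qquad\text{equivalently}\qquad
\Phi(\log N)=\frac{\beta(1+\beta-2c)}{(1+\beta)(\beta-c)}.
\]
Take $\tau=1$ and $Y\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2:=(\beta-c)/c^2$, so that $1+\sigma^2c=\beta/c$. For $\norm z\le U$,
\[
\EE\,e^{-\ip zY-c\norm Y^2/2}=(1+\sigma^2c)^{-d/2}\exp\frac{\sigma^2\norm z^2}{2(1+\sigma^2c)}\le(c/\beta)^{d/2}e^{d\sigma^2c/2}.
\]
Add and subtract $c\norm Y^2/2$ in \eqref{e:F} and use Jensen's inequality. This shows that we may take
\[
F=\log N+\tfrac d2\log(c/\beta)+d\sigma^2c.
\]
Set $b_0:=\frac{c(1-\beta)}{2(\beta-c)}$, $b_1:=b_0+c$, and $v_i:=b_i+\sigma^2b_i^2$. Substitution gives
\[
v_1-v_0=1,\qquad \frac{b_1}{b_0}=N^{2/d}\,\frac c\beta,\qquad
v_1=\frac{(1+\beta)(1+\beta-2c)}{4(\beta-c)}=\frac Md\,\Phi(\log N).
\]
Consequently
\[
G(v_1)=\frac d2\int_{b_0}^{b_1}\frac{1+2\sigma^2b}b\,db=\frac d2\log\frac{b_1}{b_0}+d\sigma^2c=F.
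\]
Proposition \ref{p:balance} gives $G(v_*)\le G(v_1)$, whence $J\ge dv_*\ge dv_1$.
\end{proof}

\section{Proof of Theorem \ref{t:sharp}}

We shall use that $M\ge d$, that $\Phi$ decreases, that $\ell\Phi(\ell)$ increases, and that
\begin{equation}\label{e:Phi}
d/(2\ell)\le\Phi(\ell)\le1+d/(2\ell).
\end{equation}
Three known results are also needed.

\begin{proposition}\label{p:known}\mbox{}
\begin{enumerate}[label={\rm\roman*)},leftmargin=2em]
\item {\rm\cite{Sid}} If $\gamma$ is a centered Gaussian law, $S$ is a slab $\{y:|\ip zy|\le r\}$, and $K$ is a finite intersection of such slabs, then $\gamma(K\cap S)\ge\gamma(K)\gamma(S)$.
\item {\rm(The $\varepsilon$-net theorem \cite{BEHW}, for half-spaces.)} For $0<\omega\le1/2$, some set of at most $Cd\,\omega^{-1}\log(1/\omega)$ unit vectors in $\R^d$ meets every spherical cap of normalized measure at least $\omega$.
\item {\rm(\cite{PR}; see \cite[Proposition 3]{CHRL}.)} Let $(\xi_t)$ be nonnegative and adapted, with $\xi_0$ bounded. Suppose that its increments have uniformly bounded conditional fourth moments, and conditional means at most a fixed negative number whenever $\xi_t$ exceeds a fixed level. Then $\sup_t\EE\xi_t^2<\infty$.
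\end{enumerate}
\end{proposition}

By iii), a policy with bounded inputs is mean-square bounded if there are $n\ge1$ and $c_1,c_2>0$ with
\begin{equation}\label{e:drift}
\EE\bigl[\norm{x_{t+n}}^2\mid\FF_t\bigr]\le\norm{x_t}^2-c_1\norm{x_t}+c_2\qquad\text{for all }t.
\end{equation}
Indeed, by Jensen's inequality $\xi_t:=\norm{x_{nt}}$ has drift at most $-c_1/4$ when it is large. Since $A$ is orthogonal, the change of $\norm{x_t}$ over at most $n$ steps is bounded by the sum of the norms of the intervening inputs and noises. This gives the moment condition and also covers the intermediate times.

\subsection*{The lower bound in a)}
Let $\ell_0$ be a sufficiently large absolute constant and $\ell:=\max\{L,\ell_0\}$, so that $N\le de^\ell$. We claim that
\begin{equation}\label{e:claim}
J\ge\Bigl(1-C\,\frac{\log\ell}\ell\Bigr)M\Phi(\ell),
\end{equation}
with $C$ independent of $\ell_0$. If $d<\ell^2$, then $\log N\le\ell+2\log\ell$, and \eqref{e:claim} follows from Theorem \ref{t:lower}. Assume therefore that $d\ge\ell^2$ and $J<\infty$, and put
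\[
\tau:=\lfloor d/\ell^2\rfloor,\qquad\Lambda:=\ell+\log(2\ell^2),\qquad\text{so that}\quad Ne^{-\Lambda}\le d/(2\ell^2)\le\tau.
\]
We exploit the fact that the integrator forgets the order of $\tau$ consecutive inputs.

Let $z_1,\dots,z_N$ list the alphabet. Let $\alpha>0$ be a finite bound on their norms, with $\alpha=U$ if $U<\infty$. For $s>0$ let $Y$ have the law $\gamma:=\mathcal N(0,s^2I)$ conditioned on
\[
K:=\bigl\{y:|\ip{z_i}y|\le s\alpha\sqrt{2\Lambda}\text{ for all }i\bigr\}.
\]
By Proposition \ref{p:known}\,i), $\gamma(K)\ge(1-e^{-\Lambda})^N\ge e^{-d/\ell^2}$. With $\theta:=\EE\norm Y^2/(ds^2)$ and $\sigma^2:=\EP(Y)$ we have
\[
\theta\ \ge\ \sigma^2/s^2=e^{\theta-1}\gamma(K)^{2/d}\ \ge\ e^{\theta-1-2/\ell^2}.
\]
Since $\theta-1-\log\theta\ge(1-\theta)^2/2$ for $\theta\le1$, this forces $\theta\ge1-2/\ell$, and then
\begin{equation}\label{e:sigma}
\sigma^2\ge(1-4/\ell)s^2.
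\end{equation}

Put $\eta_i:=-\ip{z_i}Y$ and $\mu:=\Lambda+1+s^2\alpha^2/2$. Then $\eta_i\le s\alpha\sqrt{2\Lambda}\le\mu-1$. By Proposition \ref{p:known}\,i), conditioning on $K$ makes $|\eta_i|$ stochastically smaller, so $\EE e^{\eta_i}=\EE\cosh\eta_i\le e^{s^2\alpha^2/2}$. Let $\mathcal S$ be the set of sums of $\tau$ letters of the alphabet. Summing over multiplicities $n_i\ge0$,
\[
\sum_{z\in\mathcal S}e^{-\ip zY}\le\sum_{n_1+\dots+n_N=\tau}e^{\sum_in_i\eta_i}\le e^{\tau\mu}\prod_{i=1}^N\bigl(1-e^{\eta_i-\mu}\bigr)^{-1}.
\]
As $-\log(1-q)\le eq$ for $0\le q\le1/e$, we obtain, with $R:=\Lambda+2$,
\[
\EE\log\sum_{z\in\mathcal S}e^{-\ip zY}\le\tau\mu+Ne^{-\Lambda}\le F:=\tau\bigl(R+s^2\alpha^2/2\bigr).
\]

Fix $j\in\{0,\dots,\tau-1\}$ and let $X_k:=x_{k\tau+j}+\sum_{i=0}^{\tau-1}w_{k\tau+j+i}$. Then $X_{k+1}-X_k$ is an element of $\mathcal S$ plus the noise of the next window. That noise has law $\mathcal N(0,\tau I)$ and is independent of $X_k$ and of this element jointly. Proposition \ref{p:balance} applies, and since $G(v)\ge d\tau/(2b(v))$, it gives $b(v_*)\ge r:=d/(2R+s^2\alpha^2)$. By \eqref{e:sigma},
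\[
v_*\ge(1-4/\ell)(r+s^2r^2).
\]
If $U<\sqrt d$, then $\alpha=a$, and the choice $s^2a^2=2R(d-a^2)/(d+a^2)$ gives $r+s^2r^2=M/(2R)$. Otherwise $M=d$, and $s\searrow0$ gives the same value in the limit. Now $\EE\norm{X_k}^2=\EE\norm{x_{k\tau+j}}^2+d\tau$. Averaging over $j$,
\[
J\ge(1-4/\ell)\frac{dM}{2R}-d\tau.
\]
Here $R=\ell+O(\log\ell)$ and $d\tau\le dM/\ell^2$, while $\Phi(\ell)\le(1+2/\ell)\,d/(2\ell)$ by \eqref{e:Phi}. This proves \eqref{e:claim}.

\subsection*{The upper bound in a)}
For large $N/d$ we use a radial quantizer as in \cite{CHRL}, but allow its angle to approach $\pi/2$.

\begin{lemma}\label{l:cover}
Let $A=B=I$, $0<a\le\sqrt d$, and $\EE\norm{x_0}^4<\infty$. Let $\mathfrak q$ be measurable, take unit vectors as values, and satisfy $\ip{\mathfrak q(x)}x\ge\rho\norm x$ for some $\rho>0$ and all $x$. Put $u_t=-a\,\mathfrak q(x_t)$ if $\norm{x_t}>a/(2\rho)$, and $u_t=0$ otherwise. Then \eqref{e:drift} holds with $n=1$, and
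\[
J\le\frac{(d+2+a^2)^2}{4a^2\rho^2}.
\]
\end{lemma}

\begin{proof}
Write $\xi:=\norm{x_t}$, $\lambda:=2a\rho$, $D:=d+2+a^2$, and $\xi_*:=D/\lambda$. In both cases $\norm{x_t+u_t}^2\le\xi^2-\lambda\xi+a^2$, which gives \eqref{e:drift}. Also $\EE\norm{y+w_t}^4\le(\norm y^2+d+2)^2$ for every $y$. For $\xi\ge a^2/\lambda$ the conditional drift of $\norm{x_t}^4$ is therefore at most
\[
(\xi^2-\lambda\xi+D)^2-\xi^4=D(\xi_*^2-\xi^2)-\lambda(\xi-\xi_*)^2(2\xi+\xi_*-\lambda)\le D(\xi_*^2-\xi^2),
\]
because $\lambda(2\xi+\xi_*)\ge3a^2+d\ge\lambda^2$. For smaller $\xi$ it is at most $(\xi^2+d+2)^2-\xi^4$. This increases with $\xi$ and equals the left side above at $\xi=a^2/\lambda$, so the same bound holds. Take expectations and sum over $t$.
\end{proof}

For every $s\ge1$ there is such a $\mathfrak q$ with
\begin{equation}\label{e:net}
\rho^2=1-e^{-2s/d}\quad\text{and at most }Cd\,s^{3/2}e^s\text{ values}.
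\end{equation}
(Sharper covering estimates are in \cite{BW}.) This is clear for $d=1$. For $d\ge2$, the substitution $1-y^2=e^{-2r/d}$ and the bound $y\le\sqrt{2r/d}$ show that a cap of angular radius $\arccos\rho$ has normalized measure at least
\[
\frac{\sqrt d}C\int_\rho^1(1-y^2)^{(d-3)/2}\,dy\ \ge\ \frac1C\int_s^\infty\frac{e^{-r}}{\sqrt r}\,dr\ \ge\ \frac{e^{-s}}{C\sqrt s}.
\]
Apply Proposition \ref{p:known}\,ii), and let $\mathfrak q(x)$ be a point of the net nearest to $x$.

If $L\ge\ell_0$, take $s=L-2\log L$. The number of values is at most $Cde^L/\sqrt L\le N-1$, which leaves room for the zero input. Lemma \ref{l:cover} gives
\begin{equation}\label{e:upper}
J^*\le(1+2/d)^2M\Phi(s)\le(1+2/d)^2\,\frac L{L-2\log L}\,M\Phi(L).
\end{equation}

If $L<\ell_0$, we use only $d+1$ bins. Let $q_0,\dots,q_d$ be unit vectors with $\ip{q_i}{q_j}=-1/d$ for $i\ne j$, and put $y_i:=\ip{x_t}{q_i}$. Then $\sum_iy_i=0$ and $\sum_iy_i^2\ge\norm{x_t}^2$. Choose $u_t=-aq_j$, where $j$ maximizes $y_j$. Since $\max_iy_i$ is continuous, homogeneous and positive for $x_t\ne0$, \eqref{e:drift} holds with $n=1$. The increment $\Delta_i$ of $y_i$ is conditionally Gaussian with variance $1$. Its mean is $-a$ for $i=j$, and $a/d\le1$ otherwise. We have
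\[
|y+\Delta|^3\le|y|^3+3y|y|\Delta+3|y|\Delta^2+|\Delta|^3,\qquad y_j|y_j|-y_i|y_i|\ge\tfrac12(y_j-y_i)^2.
\]
Hence the conditional drift of $\sum_i|y_i|^3$ is at most
\[
-\frac{3a}{2d}\sum_i(y_j-y_i)^2+6\sum_i|y_i|+3a^2y_j+C(d+a^3).
\]
Now use $\sum_i(y_j-y_i)^2=(d+1)y_j^2+\sum_iy_i^2$, together with $6|y_i|\le\frac a{2d}y_i^2+\frac{18d}a$ and $3a^2y_j\le\frac{3a}2y_j^2+\frac32a^3$. As $a^2\le d$, the drift is at most $-\frac ad\norm{x_t}^2+Cd^2/a$. Summation gives
\[
J\le Cd^3/a^2\le4CdM\le8C\ell_0\,M\Phi(L).
\]

For $L\ge\ell_0$, part a) follows from \eqref{e:claim} and \eqref{e:upper}. For $\log2\le L<\ell_0$, the last display and \eqref{e:claim} give the first assertion of a), because $\Phi(\ell_0)\ge(L/\ell_0)\Phi(L)$. In this range the second assertion follows from the first.

\subsection*{Part b)}
The lower bound is Theorem \ref{t:lower}. Split the state into $n:=d/k$ blocks of length $k$, which $A$ permutes cyclically, and let the control act only on the first block of $Ax_t$. Follow one block as it travels, sample it just before each of its controls, and divide by $\sqrt n$. The result is an integrator in $\R^k$ with standard Gaussian noise. Apply to it the rule of Lemma \ref{l:cover} with step $a/\sqrt n\le\sqrt k$. Use \eqref{e:net} in dimension $k$ with $s:=\log N-4\log\log N$; for large $N$ the quantizer has at most $CN/\sqrt{\log N}\le N-1$ values. This defines a memoryless $(N,U)$-policy with a fixed alphabet.

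Between controls a block only receives noise, so its second moment is at most that of its next sample. Adding over the blocks and using $\rho^{-2}\le1+k/(2s)$,
\[
J\le n^2\,\frac{(k+2+a^2/n)^2}{4(a^2/n)\rho^2}\le\Bigl(1+\frac2k\Bigr)^2\Bigl(1+\frac{2s}k\Bigr)M\,\frac d{2s}.
\]
By \eqref{e:Phi} this is the asserted bound. Every block is controlled once in $n$ steps, and noise does not decrease its expected norm before that time. So \eqref{e:drift} follows by adding its one-block versions.\hfill$\square$

\section{Proof of Theorem \ref{t:entropy}}

Suppose that a policy has $J<\infty$. For $\delta>0$ let $\psi_\delta(y):=\max\{\varepsilon\psi(y),\delta\norm y\}$, and let $Y_0$ have density proportional to $e^{-2\psi_\delta}$. By homogeneity,
\[
\EE\psi_\delta(Y_0)=d/2,\qquad h(Y_0)=d+\log\int e^{-2\psi_\delta}.
\]
The law of $Y_0$ is $A$-invariant, so $\varepsilon\EE p(Y_0)=\varepsilon\EE\psi(Y_0)\le d/2$. Thus $Y=\lambda Y_0$ satisfies \eqref{e:F} with $F=\lambda d/2+\log|\ZZ|$. Letting $\lambda\to\infty$ in \eqref{e:h}, and then $\delta\searrow0$, we obtain
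\[
\liminf_{n\to\infty}\frac1n\sum_{t=1}^nh(x_t)\ge d+\log\int e^{-2\varepsilon\max\{\psi,0\}}.
\]
The left side is at most $\frac d2\log(2\pi eJ/d)$. If $\psi(y)\le0$ for some $y\ne0$, then $\max\{\psi,0\}$ is bounded on a tube around the ray through $y$, and the integral diverges. Hence $\psi$ is positive off the origin, and \eqref{e:entropy} holds.

Conversely, let $\psi$ be positive off the origin and use the greedy policy. Given $\delta\in(0,1)$, choose $n$, independent of $\varepsilon$, such that $\frac1n\sum_{j=1}^np(A^jy)\ge(1-\delta)\psi(y)$ for all $y$. With $\alpha:=\varepsilon\max_{z\in\ZZ}\norm z$,
\[
\EE\bigl[\norm{x_{t+1}}^2\mid\FF_t\bigr]\le\norm{x_t}^2-2\varepsilon p(Ax_t)+\alpha^2+d.
\]
The function $\varepsilon p$ is convex and $\alpha$-Lipschitz, and $\EE[x_{t+j}\mid\FF_t]$ lies within $j\alpha$ of $A^jx_t$. Hence $\EE[\varepsilon p(Ax_{t+j})\mid\FF_t]\ge\varepsilon p(A^{j+1}x_t)-j\alpha^2$, and
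\[
\EE\bigl[\norm{x_{t+n}}^2\mid\FF_t\bigr]\le\norm{x_t}^2-2n(1-\delta)\varepsilon\psi(x_t)+nd+n^2\alpha^2.
\]
This implies \eqref{e:drift}, and so mean-square boundedness. Summing over $t$ also shows that the averages of $2\varepsilon\EE\psi(x_t)$ have upper limit at most $(d+n\alpha^2)/(1-\delta)$. By the Gibbs inequality,
\[
h(x_t)\le2\varepsilon\EE\psi(x_t)+\log\int e^{-2\varepsilon\psi}.
\]
The excess over the right-hand side of \eqref{e:entropy} is thus at most $(d+n\alpha^2)/(1-\delta)-d$. Let $\varepsilon\searrow0$, and then $\delta\searrow0$.\hfill$\square$

\section{Example}

In the system simulated in \cite{CHRL}, $A$ is the planar rotation by $\pi/3$, $B=(1\;\;0)^{\mathsf T}$, and $w_t\sim\mathcal N(0,I)$. For $\ZZ=\{\pm B\}$ we have $\psi(y)=\frac13\sum_{j=1}^3|B^{\mathsf T}A^jy|$. The set $\{\psi\le1\}$ is a regular hexagon of circumradius $\sqrt3$, so $\int e^{-2\psi}=9\sqrt3/4$. Adding further control values from $[-1,1]$ leaves $\psi$ unchanged. By Theorem \ref{t:entropy} and the maximum entropy bound, every policy with finitely many control values in $[-\varepsilon,\varepsilon]$ and $J<\infty$ satisfies
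\[
\liminf_{n\to\infty}\frac1n\sum_{t=1}^nh(x_t)\ge2+\log\frac{9\sqrt3}{4\varepsilon^2},\qquad
J\ge\frac{9\sqrt3\,e}{4\pi\varepsilon^2}>\frac{3.37}{\varepsilon^2}.
\]
The two-bin policy $u_t=-\varepsilon\operatorname{sgn}(B^{\mathsf T}Ax_t)$, with $\operatorname{sgn}0:=1$, is mean-square bounded for every $\varepsilon>0$. It attains the entropy bound up to $o(1)$ as $\varepsilon\searrow0$.

\end{document}
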